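\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\lgcp}{\mathrm{LGCP}}
\newcommand{\rth}{\rho_{\mathrm{th}}}

\begin{document}
\title{On the intensity of generalized Matérn thinnings of stationary log Gaussian Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
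Generalized Matérn processes arise from pairwise competition among the points of a marked ground process. We study how many points survive when the ground process is a stationary log Gaussian Cox process on $\R^d$ whose Gaussian field has continuous paths and a large variance $\sigma^2$. If the median ground intensity is at least one, the Matérn II rule with unit hard-core distance retains an intensity of order at least $\sigma^{-d/2}$, for every covariance function. This order is attained. We then determine how much the general model can gain. For one isotropic covariance function, every translation invariant rule with unit hard-core distance gives an intensity of order at most $\sigma^{-(d-1)/2}$. Conversely, an explicit rule reaches this order for every covariance function with a mirror symmetry, once its parameter and the mean of the field are suitably chosen. We also find the smallest possible order of the intensity of visible storm centres for the storm shapes $\exp(-|t|^\beta)$, $0<\beta\le2$.
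\end{abstract}

\section{Introduction}

In the hard-core models of \cite{matern}, the points of a Poisson process compete in pairs, and only those which lose no competition are kept. Later work allowed random grains \citep{mansson}, random deletion \citep{teichmann} and shot noise Cox ground processes \citep{andersen}. \cite{ds} combined arbitrary marks, competition functions and deletion probabilities with a log Gaussian Cox ground process \citep{moller}. One instance of their model is the set of visible storm centres of a Cox extremal process \citep{dss}.

\cite{ds} express the intensity of the thinned process as an expectation over the Gaussian field. For visible storm centres they evaluate it in a Poisson case and observe that, in general, this is not possible for a random intensity function. Their formulas therefore leave open how many points survive in a strongly clustered ground process, and whether the freedom in the thinning rule helps. Jensen's inequality shows that a field of variance $\sigma^2$ reduces the saturated intensity of the Matérn II process by at most a factor $\exp(2\sigma^2)$. We know of no better published bound that is uniform in the covariance function. Nor do we know of a bound in terms of $\sigma$ for the whole class of rules. The optimal thinnings of \cite{hirsch} are not restricted to pairwise competition, so they answer a different question.

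We show that the loss is polynomial in $\sigma$ and find the exponents, see Table~\ref{tab}. The Matérn II rule has worst-case order $\sigma^{-d/2}$. Among covariance functions with a mirror symmetry, which include all isotropic ones, the best translation invariant hard-core rule has worst-case order $\sigma^{-(d-1)/2}$. In this class the general model thus gains a factor $\sqrt\sigma$, and no more. On the line the symmetry is automatic, and a suitable rule keeps the intensity above an absolute constant.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
Rule & Covariance functions & Worst case & Theorems\\\hline
Matérn II & all & $\sigma^{-d/2}$ & \ref{thm:shape}\\
Best hard-core rule & mirror symmetric & $\sigma^{-(d-1)/2}$ & \ref{thm:upper}, \ref{thm:lower}\\
Storms $\exp(-|t|^\beta)$, $0<\beta\le2$ & all & $\sigma^{-d/\beta}$ & \ref{thm:beta}
\end{tabular}
\caption{Order of the infimum of the thinned intensity over stationary continuous Gaussian fields of variance $\sigma^2\ge1$. In the first and third rows the mean of the field is large enough for the stated theorems. In the second row the mean and the translation invariant rule are optimized for each covariance function.}
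\label{tab}
\end{table}

The first two exponents can be read off from a smooth field with correlation length $\sqrt\sigma$. On a unit ball this field is almost linear, with a gradient of size $\sqrt\sigma$. Matérn II retains points essentially only where the gradient is bounded, which amounts to $d$ conditions. Our rule only needs the gradient to have a prescribed direction, which amounts to $d-1$ conditions. The work lies in showing that no other field is worse and that no other rule is better.

Some of our tools have close relatives. Expected ratios of the form $e^{W(0)}/\int e^W$ occur in the study of Pickands' constants \citep{dieker}. Estimating the probability of a maximum at a given place through the law of the location of the maximum is an idea of \cite{molchan}. Lemma~\ref{lem:lc} is a direct consequence of the Prékopa--Leindler inequality, and we use it as in the inequality of \cite{anderson}, compare \cite{feyel}. The log-concave densities it produces are analogous to Chernoff's density \citep{bw,zz}.

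Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:tools} contains three estimates for Gaussian fields. The bound for all hard-core rules and the matching construction are given in Section~\ref{sec:hard}. Section~\ref{sec:storm} treats visible storm centres, with Matérn II as a special case.

\section{Preliminaries}\label{sec:prelim}

Throughout, $W$ is a centred stationary Gaussian field on $\R^d$ with continuous paths, covariance function $C$ and variance $C(0)=\sigma^2$. We put $\Psi=\exp(\mu+W)$ with $\mu\in\R$, and $\Phi\sim\lgcp(\mu,C)$ denotes the Cox process with intensity function $\Psi$. The open ball of radius $r$ around the origin is $B_r$, and $B=B_1$. We write $|\cdot|$ for both the Euclidean norm and the volume. The constant implied by $\lesssim$ or $\gtrsim$ depends only on $d$, unless stated otherwise.

\vspace{2mm}

\textbf{The generalized Matérn model.}
We use the translation invariant case of the model of \cite{ds}. The points of $\Phi$ carry independent marks with law $\nu$ on a Borel space $\M$. A \textit{rule} consists of $\nu$, a number $p_0\in(0,1]$ and a measurable function $k:\M^2\times\R^d\to[0,1]$. The function $k$ is the product of their competition function $\zeta$ and their deletion probability $p$. Given the marked process, the points are retained independently, the point $\xi$ with probability
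$$p_0\prod_{\xi'\in\Phi\setminus\{\xi\}}\big(1-k(m_\xi,m_{\xi'},\xi'-\xi)\big).$$
Conditioning on $\Psi$ and applying the Mecke formula gives the intensity of the thinned process,
\begin{align}\label{eq:int}
\rth=p_0\,\E\left[\Psi(0)\int_\M\exp\left(-\int_{\R^d}\int_\M k(m,m',t)\Psi(t)\,\nu(\mathrm{d}m')\d t\right)\nu(\mathrm{d}m)\right].
\end{align}
This is an equivalent form of their Proposition~1. We call a point process \textit{hard-core} if almost surely no two of its points have distance less than one.

\vspace{2mm}

\textbf{Gaussian fields.}
We may write $W=\sum_iN_ie_i$ with independent standard normal $N_i$ and continuous functions $e_i$, the series converging locally uniformly almost surely \citep[Chapter~3]{adler}. We need three standard facts.

First, let $Y=\log\int e^W\d\pi$ for a non-zero finite measure $\pi$, or let $Y$ be the supremum of $W$ over a bounded set. Then $Y$ is a $\sigma$-Lipschitz function of $(N_i)$ for the $\ell^2$-distance. Gaussian concentration \citep[Chapter~5]{blm} gives
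\begin{align}\label{eq:conc}
\E\exp(\lambda(Y-\E Y))\le\exp(\lambda^2\sigma^2/2),\qquad\lambda\in\R.
\end{align}
Second, for non-negative measurable $H$ the Cameron--Martin formula reads
\begin{align}\label{eq:cm}
\E H(W+\lambda C)=\E\left[H(W)\exp(\lambda W(0)-\lambda^2\sigma^2/2)\right].
\end{align}
Third, let $0<\lambda<1$ and let $H_0,H_1,H_\lambda\ge0$ be measurable functions on $\R^n$ with
$$H_\lambda((1-\lambda)x+\lambda y)\ge H_0(x)^{1-\lambda}H_1(y)^\lambda\qquad\text{for all }x,y.$$
The Prékopa--Leindler inequality then gives $\E H_\lambda(N)\ge(\E H_0(N))^{1-\lambda}(\E H_1(N))^\lambda$ for a standard normal vector $N$. It also implies that marginals of log-concave functions are log-concave \citep{prekopa}.

\section{Estimates for log Gaussian intensity functions}\label{sec:tools}

A \textit{weight} is an integrable function $f\ge0$ on $\R^d$ which is bounded away from zero near the origin. For a weight $f$ and $b\ge0$ we define
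$$\Lambda(f,b)=\E\,\frac{\Psi(0)}{b+\int f\Psi},\qquad\Lambda(f)=\Lambda(f,0).$$
The value $\Lambda(f)$ does not depend on $\mu$. Every positive locally integrable function $g$ satisfies
\begin{align}\label{eq:ratio}
\int_{B_{\ell/2}}\frac{g(x)}{\int_{B_\ell}g(x+t)\d t}\d x\le1,\qquad\ell>0,
\end{align}
because $x+B_\ell\supset B_{\ell/2}$. Together with stationarity, this shows that $\Lambda(f,b)$ is finite.

\begin{Lemma}\label{lem:lc}
For weights $f_0,f_1$, $b\ge0$ and $0<\lambda<1$,
$$\Lambda(f_0^{1-\lambda}f_1^\lambda,b)\ge\Lambda(f_0,b)^{1-\lambda}\Lambda(f_1,b)^\lambda.$$
Moreover, $\Lambda(f(-\,\cdot),b)=\Lambda(f,b)$ for every weight $f$.
\end{Lemma}

\begin{proof}
Put $f_\lambda=f_0^{1-\lambda}f_1^\lambda$ and, for $j\in\{0,\lambda,1\}$,
$$H_j(w)=\left(be^{-\mu-w(0)}+\int f_j(t)e^{w(t)-w(0)}\d t\right)^{-1}.$$
Hölder's inequality gives $H_\lambda((1-\lambda)w_0+\lambda w_1)\ge H_0(w_0)^{1-\lambda}H_1(w_1)^\lambda$. Let $\mathcal T_n$ be generated by $(N_i)_{i>n}$. Given $\mathcal T_n$, the field $W$ is an affine function of $(N_1,\dots,N_n)$. The Prékopa--Leindler inequality therefore yields
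$$\E[H_\lambda(W)\mid\mathcal T_n]\ge\E[H_0(W)\mid\mathcal T_n]^{1-\lambda}\,\E[H_1(W)\mid\mathcal T_n]^\lambda.$$
By reverse martingale convergence and Kolmogorov's zero-one law, each conditional expectation tends to $\E H_j(W)=\Lambda(f_j,b)$. The second claim holds since $W(-\,\cdot)$ has the same law as $W$.
\end{proof}

The next lemma bounds the distance over which a field can offset the penalty $|x|^\beta$. By \eqref{eq:conc}, it applies to $\Psi$, to integrals of $\Psi$ over some of the coordinates against a non-zero finite measure, and to dilations of these fields.

\begin{Lemma}\label{lem:loc}
Let $g$ be a positive stationary field on $\R^n$ such that $Y=\log\int_Dg$ satisfies \eqref{eq:conc} for every ball $D$. For $\beta>0$ and $K\ge5$ put
$$\lambda=\frac1{1+\sigma/\sqrt n},\qquad r^\beta=\frac{Kn}{\lambda(2^\beta-1)},\qquad
T=\frac{\int_{|x|\ge2r}e^{-|x|^\beta}g(x)\d x}{\int_{\R^n}e^{-|x|^\beta}g(x)\d x}.$$
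Then $\E T\le\E T^\lambda\le e^{5-K}$.
\end{Lemma}

\begin{proof}
For $j\ge1$, the shell $\{2^jr\le|x|<2^{j+1}r\}$ can be covered by at most $(1+2^{j+2})^n\le9^{jn}$ balls $D_{ji}$ of radius $r$. Let $Y_{ji}=\log\int_{D_{ji}}g$ and $Y_0=\log\int_{B_r}g$. Then
$$T\le\sum_{j\ge1}\exp\big(-(2^{j\beta}-1)r^\beta\big)\sum_ie^{Y_{ji}-Y_0}.$$
The variables $Y_{ji}$ and $Y_0$ have the same mean. Hence \eqref{eq:conc} and the Cauchy--Schwarz inequality give $\E e^{\lambda(Y_{ji}-Y_0)}\le e^{2\lambda^2\sigma^2}\le e^{2n}$. Since $u\mapsto u^\lambda$ is subadditive and $2^{j\beta}-1\ge j(2^\beta-1)$,
\[\E T^\lambda\le e^{2n}\sum_{j\ge1}(9e^{-K})^{jn}\le2(9e^{2-K})^n\le e^{5-K}.\qedhere\]
\end{proof}

Our main example of an unfavourable covariance function is
\begin{align}\label{eq:Csigma}
C_\sigma(t)=\sigma^2\exp\left(-\frac{|t|^2}{2\sigma}\right),\qquad\sigma\ge1.
\end{align}
Comparing covariances shows that the corresponding field can be written as
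\begin{align}\label{eq:series}
W(t)=\sigma e^{-|t|^2/(2\sigma)}\sum_{\alpha\in\N_0^d}N_\alpha\frac{\sigma^{-|\alpha|/2}\,t^\alpha}{\sqrt{\alpha!}},
\end{align}
where the $N_\alpha$ are independent and standard normal and $|\alpha|=\alpha_1+\dots+\alpha_d$.

\begin{Lemma}\label{lem:lin}
Let $C=C_\sigma$, $h=W(0)$ and $\theta=\nabla W(0)$. There is a random variable $H\ge0$ such that $W(t)\ge h+\theta\cdot t-H$ for all $t\in B$, and
$$\E\left[e^{2H}F(h,\theta)\right]\lesssim\sigma^{-1-d/2}\int_{\R^d}\int_\R F(u,\vartheta)\,e^{-|u|/\sigma-|\vartheta|/\sqrt\sigma}\d u\d\vartheta$$
for every measurable $F\ge0$.
\end{Lemma}

\begin{proof}
The terms of \eqref{eq:series} with $|\alpha|\le1$ add up to $(h+\theta\cdot t)e^{-|t|^2/(2\sigma)}$. On $B$, the sum of the other terms is bounded in absolute value by $R=\sum_{|\alpha|\ge2}|N_\alpha|/\sqrt{\alpha!}$. We can thus take $H=(|h|+|\theta|)/\sigma+R$.

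The variables $h/\sigma$, $\theta/\sqrt\sigma$ and $R$ are independent, and the first two are standard normal. Further, $\E e^{2R}\lesssim1$ because $\sum_\alpha1/\sqrt{\alpha!}<\infty$. The claim follows from $|\theta|/\sigma\le|\theta|/\sqrt\sigma$ and $e^{2x-x^2/2}\lesssim e^{-x}$ for $x\ge0$.
\end{proof}

\section{Generalized Matérn hard-core processes}\label{sec:hard}

\subsection{A bound for all thinning rules}

We first study a rule on Poisson processes whose log-intensity is linear. Let $\nu$ be a finite measure on $\M$ and suppose that close points always compete, in the sense that
\begin{align}\label{eq:pair}
\max\{k(m,m',t),\,k(m',m,-t)\}=1\quad\text{for almost all }(m,m',t)\in\M^2\times B.
\end{align}
For $u\in\R$ and $\theta\in\R^d$ define
\begin{gather*}
D_\theta(m)=\int_B\int_\M k(m,m',t)e^{\theta\cdot t}\,\nu(\mathrm{d}m')\d t,\\
s_\theta(u,m)=e^u\exp(-e^uD_\theta(m)),\qquad I(u,\theta)=\int_\M s_\theta(u,m)\,\nu(\mathrm{d}m).
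\end{gather*}
Thus $I(u,\theta)$ is the intensity of survivors at a place where the log-intensity has value $u$ and gradient $\theta$, if only competitors within distance one are counted. One might hope to serve different gradients by different marks. The following proposition shows that, in a given range of $u$, only a bounded area of each sphere of gradients can be served.

\begin{Proposition}\label{prop:sphere}
Let $d\ge2$ and assume \eqref{eq:pair}. Then $I(u,\theta)\lesssim1$ for $|\theta|\le1$. For $b\ge1$ and every interval $J$ of length $b/4$,
$$\int_{|\theta|=b}\int_JI(u,\theta)\d u\d S(\theta)\lesssim b,$$
where $S$ is the surface measure, not normalized.
\end{Proposition}

\begin{proof}
Thin the Poisson process with intensity measure $e^{u+\theta\cdot t}\d t\,\nu(\mathrm{d}m)$ by the function $k\ind_{t\in B}$, with $p_0=1$. The result has intensity function $I(u+\theta\cdot t,\theta)$, and it is hard-core by \eqref{eq:pair}. So this function has integral at most one over every cube of side $\varepsilon=1/(2\sqrt d)$.

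For $\theta=0$ we get $I(u,0)\lesssim1$. If $|\theta|\le1$, then $D_\theta\ge D_0/e$, so $I(u,\theta)\le eI(u-1,0)\lesssim1$. If $|\theta|=b$, a cube with an edge parallel to $\theta$ gives $\int_u^{u+\varepsilon b}I(v,\theta)\d v\le\varepsilon^{1-d}b$. Hence, uniformly in the position of $J$,
\begin{align}\label{eq:single}
F(\theta):=\int_JI(u,\theta)\d u\lesssim b.
\end{align}

Now let $|\theta|=|\theta'|=b$, $\theta\cdot\theta'\ge0$ and $\Delta=|\theta-\theta'|$. We claim that
\begin{align}\label{eq:cross}
F(\theta)F(\theta')\lesssim b^2e^{-\Delta/16}.
\end{align}
By \eqref{eq:single} we may assume $\Delta\ge1$. Choose orthonormal coordinates in which
$$\theta=(\gamma,\Delta/2,0,\dots,0),\qquad\theta'=(\gamma,-\Delta/2,0,\dots,0),$$
with $b/\sqrt2\le\gamma\le b$ and $\Delta\le\sqrt2\,b$. For $|\delta|\le b/4$ let
$$V_\delta=\big\{t:\ |\gamma t_1-\delta|\le\Delta/16,\ \ 1/4\le t_2\le1/2,\ \ |(t_3,\dots,t_d)|\le1/2\big\}.$$
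On this set $|t_1|<1/2$, so $V_\delta\subset B$. Also $|V_\delta|\gtrsim\Delta/b$. For $u,u'\in J$ and $t\in V_{u'-u}$ we have
\begin{align}\label{eq:wedge}
u'\le u+\theta\cdot t-\Delta/16\qquad\text{and}\qquad u\le u'+\theta'\cdot(-t)-\Delta/16.
\end{align}
By \eqref{eq:pair},
\begin{multline*}
\frac\Delta bF(\theta)F(\theta')\lesssim\int_{J^2}\int_{\M^2}\int_{V_{u'-u}}s_\theta(u,m)\,s_{\theta'}(u',m')\\
\times\big[k(m,m',t)+k(m',m,-t)\big]\d t\,\nu(\mathrm{d}m)\,\nu(\mathrm{d}m')\d u\d u'.
\end{multline*}
Consider the term with $k(m,m',t)$. We bound $s_{\theta'}(u',m')$ by $e^{u'}$ and integrate over $u'$ first. By the first inequality in \eqref{eq:wedge}, this integral is at most $e^{u+\theta\cdot t-\Delta/16}$. The whole term is therefore at most
$$e^{-\Delta/16}\int_J\int_\M s_\theta(u,m)\,e^uD_\theta(m)\,\nu(\mathrm{d}m)\d u\le2e^{-\Delta/16}\int_JI(u-\log2,\theta)\d u\lesssim be^{-\Delta/16}.$$
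Here we used $xe^{-x}\le e^{-x/2}$ and \eqref{eq:single}. The other term has the same bound, by the second inequality in \eqref{eq:wedge}. This proves \eqref{eq:cross}.

Finally, cover the sphere by caps of angular diameter at most $\pi/2$, their number depending only on $d$. In each cap choose $\theta'$ such that $F\le2F(\theta')$ on the cap. Then \eqref{eq:cross} gives $F(\theta)\lesssim b\,e^{-|\theta-\theta'|/32}$ there. The surface integral of $e^{-|\theta-\theta'|/32}$ is bounded uniformly in $b$.
\end{proof}

\begin{Theorem}\label{thm:upper}
Let $\Phi\sim\lgcp(\mu,C_\sigma)$ with $\mu\in\R$ and $\sigma\ge1$. If a rule thins $\Phi$ to a hard-core process, then
$$\rth\lesssim\sigma^{-(d-1)/2}.$$
The constant does not depend on $\mu$, $\sigma$ or the rule.
\end{Theorem}

\begin{proof}
For $d=1$ the bound holds for every stationary hard-core process, so let $d\ge2$. We first reduce to \eqref{eq:pair}. Put
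$$A_m(x)=\int_{\R^d}\int_\M k(m,m',t)\Psi(x+t)\,\nu(\mathrm{d}m')\d t.$$
Each term of \eqref{eq:series} is a bounded function of $t$. Hence $\{A_m(x)<\infty\}$ is a tail event of $(N_\alpha)$. Its probability is zero or one, and by stationarity it does not depend on $x$. Let $\M_0$ be the set of marks for which the probability is one. The other marks contribute nothing to the outer integral in \eqref{eq:int}.

By the Mecke formula, the second order intensity of the thinned marked process at $(0,m)$ and $(t,m')$ is at least
$$p_0^2\,\big(1-k(m,m',t)\big)\big(1-k(m',m,-t)\big)\,\E\left[\Psi(0)\Psi(t)e^{-A_m(0)-A_{m'}(t)}\right].$$
The expectation is positive for $m,m'\in\M_0$. The hard-core property thus implies \eqref{eq:pair} for the restriction of $\nu$ to $\M_0$. We define $I$ by means of this restriction.

The right-hand side of \eqref{eq:int} does not decrease if we drop $p_0$ and restrict the inner integral to $B\times\M_0$. With $h,\theta,H$ from Lemma~\ref{lem:lin}, we obtain
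\begin{align*}
\rth&\le\sum_{n\ge1}e^n\,\E\left[I(\mu+h-n,\theta)\ind_{n-1\le H<n}\right]
\le\sum_{n\ge1}e^{2-n}\,\E\left[e^{2H}I(\mu+h-n,\theta)\right]\\
&\lesssim\sigma^{-1-d/2}\sup_{v\in\R}\int_{\R^d}\int_\R I(v+u,\vartheta)\,e^{-|u|/\sigma-|\vartheta|/\sqrt\sigma}\d u\d\vartheta.
\end{align*}
We apply Proposition~\ref{prop:sphere}. The region $|\vartheta|\le1$ contributes at most a constant times $\sigma$ to the last integral. For $b\ge1$, dividing the $u$-axis into intervals of length $b/4$ gives
$$\int_{|\vartheta|=b}\int_\R I(v+u,\vartheta)e^{-|u|/\sigma}\d u\d S(\vartheta)\lesssim b\sum_{i\ge0}e^{-ib/(4\sigma)}\lesssim b+\sigma.$$
Since $\int_0^\infty(b+\sigma)e^{-b/\sqrt\sigma}\d b\le2\sigma^{3/2}$, we conclude that $\rth\lesssim\sigma^{-1-d/2}\sigma^{3/2}$.
\end{proof}

\subsection{A thinning rule of optimal order}

We write points of $\R^d$ as $(s,z)\in\R\times\R^{d-1}$. A covariance function is \textit{mirror symmetric} if $C(s,z)=C(-s,z)$ in some orthonormal coordinates, which we then use. As $C$ is even, this is equivalent to $C(s,z)=C(s,-z)$. Isotropic and geometrically anisotropic covariance functions have this property, and so do all covariance functions on the line.

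\begin{Example}\label{ex:level}
For $a\ge1$, the \emph{level rule} has $p_0=1$, marks $j\in\N_0$ with $\nu(\{j\})=(1-e^{-a})e^{-aj}$, and
$$k(j,j',t)=\ind_{|t|<1}\big(\ind_{j'>j}+\ind_{j'=j}\ind_{t_1<0}\big).$$
Of two close points the one with the rarer mark wins, and ties go to the point with the smaller first coordinate. The thinned process is hard-core.
\end{Example}

Where $W$ increases in the direction of the first axis, each mark first appears near a level set of $W$. The first point with that mark survives if the next level is more than a unit distance away. The spacing $a$ must therefore match the typical slope of the field. The next lemma finds such a spacing without any smoothness assumption. Put
$$\chi_a=\ind_{(-1,0)}+e^{-a}\ind_{[0,1)},\qquad g(s)=\int_{\R^{d-1}}e^{-|z|^2}\Psi(s,z)\d z,\qquad R(a)=\E\,\frac{g(0)}{\int\chi_ag},$$
with $g=\Psi$ if $d=1$. The process $g$ is stationary on $\R$.

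\begin{Lemma}\label{lem:record}
There is an absolute constant $c_0>0$ such that, for every covariance function, $R(a)\ge c_0a$ for some $a\in[1,41^2(1+\sigma)]$.
\end{Lemma}

\begin{proof}
For $\kappa\ge1$ let $Z_\kappa=\int e^{-\kappa s^2}g(s)\d s$ and consider the probability density
$$q_\kappa(s)=\E\big[e^{-\kappa s^2}g(s)/Z_\kappa\big].$$
By stationarity, $q_\kappa(s)=\int\Lambda(f_{s,z})\d z$ with
$$f_{s,z}(u,y)=\exp\big(-\kappa u^2-|y|^2-2\kappa su-2z\cdot y\big).$$
Lemma~\ref{lem:lc} shows that $(s,z)\mapsto\Lambda(f_{s,z})$ is even and log-concave. So is its marginal $q_\kappa$. By \eqref{eq:ratio},
\begin{align}\label{eq:q0}
q_\kappa(0)\le e^\kappa\,\E\,\frac{g(0)}{\int_{-1}^1g}\le e^\kappa\min\{1,R(1)\}.
\end{align}
If $q_1(0)\ge1/40$, then \eqref{eq:q0} proves the lemma with $a=1$.

Suppose that $q_1(0)<1/40$. By dominated and monotone convergence, $q_\kappa(0)=\E[g(0)/Z_\kappa]$ is continuous in $\kappa$ and tends to infinity. We fix $\kappa>1$ with $q_\kappa(0)=1/40$ and put $a=41^2\kappa$. Let $Y$ have density $q_\kappa$. This density is largest at zero, so $\P(|Y|\le5)\le1/4$. Lemma~\ref{lem:loc}, applied to $g(\cdot/\sqrt\kappa)$ with $n=1$, $\beta=2$ and $K=8$, gives
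$$\P\big(|Y|\ge2r/\sqrt\kappa\big)\le e^{-3},\qquad r^2=8(1+\sigma)/3.$$
It follows that $2r/\sqrt\kappa>5$. Hence $\kappa\le1+\sigma$, and $a$ lies in the stated range.

The function $x\mapsto\log\P(Y>x)$ is concave and has derivative $-1/20$ at zero. Therefore $\P(Y>40)\le e^{-2}/2<1/8$, and $\P(5\le Y\le40)\ge1/4$. This probability is the mean of the variable $Z_\kappa^{-1}\int_5^{40}e^{-\kappa s^2}g(s)\d s$, which takes values in $[0,1]$. That variable is thus at least $1/8$ on an event of probability at least $1/8$.

On this event, $G(s)=Z_\kappa^{-1}\int_{-1}^sg$ satisfies
$$G(0)\le e^\kappa,\qquad G(40)\ge e^{25\kappa}/8,\qquad G(41)\le e^a.$$
The last bound gives $\int\chi_a(u)g(s+u)\d u\le Z_\kappa(G(s)+1)$ for $0\le s\le40$. Consequently,
$$\int_0^{40}\frac{g(s)}{\int\chi_a(u)g(s+u)\d u}\d s\ge\log\frac{G(40)+1}{G(0)+1}\ge24\kappa-\log16\ge20\kappa.$$
The left-hand side has expectation $40R(a)$. Hence $R(a)\ge\kappa/16=a/(16\cdot41^2)$.
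\end{proof}

\begin{Theorem}\label{thm:lower}
Let $C$ be mirror symmetric. There is an $a\in[1,41^2(1+\sigma)]$ such that, for arbitrarily large values of $\mu$, the level rule thins $\Phi\sim\lgcp(\mu,C)$ to a hard-core process with
$$\rth\gtrsim(1+\sigma)^{-(d-1)/2}.$$
\end{Theorem}

\begin{proof}
Take $a$ from Lemma~\ref{lem:record} and let $f(t)=\chi_a(t_1)\ind_B(t)$. For a point with mark $j$, the inner integral in \eqref{eq:int} equals $e^{-aj}\int f\Psi$. As a function of $\mu$, the intensity is therefore
$$\rth(\mu)=(1-e^{-a})\sum_{j\ge0}\E\left[e^{\mu-aj+W(0)}\exp\left(-e^{\mu-aj}\int fe^W\right)\right].$$
Averaging over an interval of length $a$ yields
$$\frac1a\int_{M-a}^M\rth(\mu)\d\mu=\frac{1-e^{-a}}a\,\E\int_{-\infty}^Me^{v+W(0)}\exp\left(-e^v\int fe^W\right)\d v.$$
As $M\to\infty$, this increases to $(1-e^{-a})\Lambda(f)/a$. It remains to show that
\begin{align}\label{eq:goal}
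\Lambda(f)\gtrsim a\,(1+\sigma)^{-(d-1)/2}.
\end{align}
For $d=1$ this is Lemma~\ref{lem:record}. Let now $n=d-1\ge1$, and for $z\in\R^n$ put
$$F(z)=\E\,\frac{e^{-|z|^2}\Psi(0,z)}{\int\chi_ag}=\Lambda(w_z),\qquad w_z(u,y)=\chi_a(u)e^{-|y|^2-2z\cdot y}.$$
Then $\int F=R(a)\ge c_0a$. Since $w_{-z}(u,y)=w_z(u,-y)$, mirror symmetry gives $F(-z)=F(z)$. Lemma~\ref{lem:lc} and $w_0\ge f/e$ now imply
\begin{align}\label{eq:Fmax}
F(z)\le F(0)\le e\Lambda(f).
\end{align}

We next bound the mass of $F$ outside a ball. Apply Lemma~\ref{lem:loc} with $\beta=2$ to the field $z\mapsto\int_0^1\Psi(s,z)\d s$, and let $\lambda,r,T$ be as defined there. The constant $K$ is chosen below. With $g_*(s)=\int_{|z|\ge2r}e^{-|z|^2}\Psi(s,z)\d z$ we have $T=\int_0^1g_*/\int_0^1g$. For $0\le s\le1$,
$$\int\chi_a(u)g(s+u)\d u\ge\int_0^sg+e^{-a}\int_s^1g\ge\frac12\left(\int_0^sg_*+e^{-a}\int_0^1g\right).$$
Stationarity and the inequality $\log(1+x)\le ax^{1/a}$ give
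$$\int_{|z|\ge2r}F(z)\d z=\E\int_0^1\frac{g_*(s)}{\int\chi_a(u)g(s+u)\d u}\d s\le2\,\E\log(1+e^aT)\le2ea\,\E T^{1/a}.$$
Put $\eta=1/(41^2\sqrt n)$. Then $1/a\ge\eta\lambda$, because $\lambda\le\sqrt n/(1+\sigma)$. As $T\le1$, Jensen's inequality yields $\E T^{1/a}\le(\E T^\lambda)^\eta\le e^{\eta(5-K)}$. We can therefore choose $K$, depending only on $d$, such that $\int_{|z|\ge2r}F\le c_0a/2$.

The ball $\{|z|<2r\}$ then carries a mass of at least $c_0a/2$, and $r^2\lesssim1+\sigma$. Together with \eqref{eq:Fmax} this proves \eqref{eq:goal}.
\end{proof}

\begin{Remark}
The function $C_\sigma$ is isotropic, so Theorems~\ref{thm:upper} and~\ref{thm:lower} are both sharp up to constants. Mirror symmetry is used only in \eqref{eq:Fmax}. We do not know whether it can be dropped for $d\ge2$. Without it, Theorem~\ref{thm:shape} below still gives a hard-core process with intensity of order at least $(1+\sigma)^{-d/2}$.
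\end{Remark}

\section{Application to visible storm centres}\label{sec:storm}

\textbf{General framework.}
Each point $\xi\in\Phi$ carries a storm $U_\xi X_\xi(\cdot-\xi)$. The severity satisfies $\P(U>u)=1/u$ for $u\ge1$. The shape $X$ is a measurable random field, independent of $U$, with $0\le X\le X(0)=1$. The centre $\xi$ is \textit{visible} if no other storm exceeds $U_\xi$ at $\xi$. The threshold $\tau$ of \citet[Section~5.2]{ds} is absorbed into $\mu$, so that their limit $\tau\to0$ corresponds to $\mu\to\infty$. The choice $X=\ind_B$ is the Matérn II rule. Up to scaling, $X(t)=\exp(-|t|^2)$ is the storm of \cite{smith}.

We assume that $f(t)=\E X(-t)$ is a weight and put $Z=\int f\Psi$. For a storm of severity $U$, the inner integral in \eqref{eq:int} equals $Z/U$, and $1/U$ is uniform on $(0,1)$. As in Lemma~6 of \cite{ds}, the visible centres therefore have intensity
$$\rho_f=\E\left[\Psi(0)\,\frac{1-e^{-Z}}Z\right].$$
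Since $1/(1+Z)\le(1-e^{-Z})/Z\le1/Z$,
\begin{align}\label{eq:sandwich}
\Lambda(f,1)\le\rho_f\le\Lambda(f).
\end{align}
As $\mu\to\infty$, the intensity $\rho_f$ increases to $\Lambda(f)$. For a Poisson ground process this limit is $1/\int f$. The bound from Jensen's inequality mentioned in the introduction is $\Lambda(f)\ge1/\int f(t)e^{\sigma^2-C(t)}\d t\ge e^{-2\sigma^2}/\int f$.

\subsection{Powered exponential storms}

For the shapes $f_\beta(t)=\exp(-|t|^\beta)$ we obtain the dependence on both the variance and the dimension.

\begin{Theorem}\label{thm:beta}
Let $0<\beta\le2$ and $f=f_\beta$. There are constants $c,c'>0$, depending only on $\beta$, with the following properties.
\begin{enumerate}
\item[(a)] For every covariance function and every $\mu$ with $e^\mu\int f\ge1$,
$$\rho_f\int f\ge\left(\frac c{1+\sigma/\sqrt d}\right)^{d/\beta}.$$
\item[(b)] Let $\sigma>0$ and $C(t)=\sigma^2\exp(-|t/\ell|^\beta)$ with $\ell^\beta=\sigma\sqrt d/2$. Then, for every $\mu$,
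$$\rho_f\int f\le\left(\frac{c'}{\sigma/\sqrt d}\right)^{d/\beta}.$$
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) For $x\in\R^d$ let $f^x(t)=f(x+t)/f(x)$. The function $u\mapsto u^{\beta/2}$ is concave and subadditive, so
$$\tfrac12\big(|x+t|^\beta+|x-t|^\beta\big)\le\big(|x|^2+|t|^2\big)^{\beta/2}\le|x|^\beta+|t|^\beta.$$
This means that $f(t)\le\sqrt{f^x(t)f^x(-t)}$. By Lemma~\ref{lem:lc}, stationarity and $f\le1$,
$$\Lambda(f,1)\ge\Lambda(f^x,1)=\E\,\frac{f(x)\Psi(x)}{f(x)+Z}\ge\E\,\frac{f(x)\Psi(x)}{1+Z}.$$
Take $r$ and $T$ from Lemma~\ref{lem:loc} with $g=\Psi$, $n=d$ and $K=8$. Integration over $x\in B_{2r}$ gives
$$|B_{2r}|\,\Lambda(f,1)\ge\E\,\frac{(1-T)Z}{1+Z}\ge\E\,\frac Z{1+Z}-e^{-3}.$$
By Jensen's inequality and the condition on $\mu$, we have $\log Z\ge\int fW/\int f$. The right-hand side is a centred normal variable. Hence $\P(Z\ge1)\ge1/2$ and $\E[Z/(1+Z)]\ge1/4$, so that
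\begin{align}\label{eq:explicit}
\Lambda(f_\beta,1)\ge\frac1{8|B_{2r}|},\qquad r^\beta=\frac{8d\,(1+\sigma/\sqrt d)}{2^\beta-1}.
\end{align}
Part (a) follows from \eqref{eq:sandwich}, $\int f=|B|\,\Gamma(1+d/\beta)$ and $\Gamma(1+x)\ge(x/e)^x$.

(b) Put $\lambda=\sqrt d/\sigma$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, we have $|t|^\beta\le\lambda(\sigma^2-C(t))$ on $B_\ell$. Let $H(w)=e^{w(0)}/\int_{B_\ell}e^w$. Then \eqref{eq:cm} gives
$$\Lambda(f)\le\E H(W+\lambda C)=\E\left[H(W)e^{\lambda W(0)-d/2}\right].$$
We replace $W$ by $W(x+\cdot)$ and integrate over $x\in B_{\ell/2}$. With $Y=\sup_{B_{\ell/2}}W$, the bounds \eqref{eq:ratio} and \eqref{eq:conc} yield
$$|B_{\ell/2}|\,\Lambda(f)\le\E e^{\lambda Y-d/2}\le e^{\lambda\E Y}.$$
The canonical metric of $W/\sigma$ is at most $\sqrt2\,(|x-y|/\ell)^{\beta/2}$. For $0<\varepsilon\le\sqrt2$, the set $B_{\ell/2}$ is thus covered by $N(\varepsilon)\le3^d(\sqrt2/\varepsilon)^{2d/\beta}$ balls of radius $\varepsilon$ in this metric. By Dudley's inequality \citep[Theorem~1.3.3]{adler}, $\E Y/\sigma$ is at most an absolute constant times $\int_0^{\sqrt2}\sqrt{\log N(\varepsilon)}\d\varepsilon$. Hence $\lambda\E Y\le c_1d$, where $c_1$ depends only on $\beta$. We arrive at
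$$\rho_f\int f\le e^{c_1d}\,\Gamma(1+d/\beta)\,(2/\ell)^d.$$
Part (b) follows from $\Gamma(1+x)\le(1+x)^x$ and the choice of $\ell$.
\end{proof}

\subsection{Matérn II and storms with light tails}

Tails lighter than the Gaussian one do not improve the exponent any further.

\begin{Theorem}\label{thm:shape}
Suppose that the weight $f$ satisfies $f(t)\le A\exp(-|t/L|^2)$ for some $A,L\ge1$. There are constants $c,c'>0$, depending only on $f$ and $d$, such that for all $\mu\ge0$ and $\sigma\ge1$,
$$c\,\sigma^{-d/2}\le\inf_C\rho_f\le c'\sigma^{-d/2}.$$
The infimum is over the covariance functions of stationary continuous Gaussian fields with variance $\sigma^2$, and the upper bound holds for $C=C_\sigma$. This applies in particular to the Matérn II process, for which $f=\ind_B$.
\end{Theorem}

\begin{proof}
We have $\rho_f\ge\Lambda(f,1)\ge A^{-1}\Lambda(f_2(\cdot/L),1)$. The last expectation equals $L^{-d}$ times the value of $\Lambda(f_2,1)$ for the intensity function $L^d\Psi(L\,\cdot)$. The logarithm of this function has variance $\sigma^2$ and a non-negative mean, and $\int f_2=\pi^{d/2}\ge1$. So \eqref{eq:explicit} gives the lower bound.

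For the upper bound, let $C=C_\sigma$ and choose $\delta\in(0,1]$ with $f\ge\delta\ind_{B_\delta}$. In the notation of Lemma~\ref{lem:lin},
$$\int f(t)e^{W(t)-W(0)}\d t\ge\delta e^{-H}\int_{B_\delta}e^{\theta\cdot t}\d t\gtrsim\delta^{d+1}e^{-H+\delta|\theta|/2}.$$
Hence $\rho_f\le\Lambda(f)\lesssim\delta^{-d-1}\,\E e^{H-\delta|\theta|/2}\lesssim\delta^{-2d-1}\sigma^{-d/2}$ by the same lemma.
\end{proof}

\begin{Remark}
The lower bound fails for non-Gaussian fields, even if $|W|\le\sigma$. Choose $\delta>0$ with $f\ge\delta\ind_{[-\delta,\delta]^d}$ and let $\sigma\ge2$. Let $w$ be a triangular wave with range $[-\sigma/d,\sigma/d]$, slopes $\pm(2/\delta)\log\sigma$ and a uniform random phase. Put $W(t)=\sum_iw_i(t_i)$ with independent copies $w_i$ of $w$. The ratio $e^{w(x)}/\int_{x-\delta}^{x+\delta}e^w$ is at most $2/(\delta\sigma)$ if $x$ is farther than $\delta$ from every corner. By \eqref{eq:ratio}, its integral over the $\delta$-neighbourhood of a corner is at most two. Neighbouring corners have distance $\delta\sigma/(d\log\sigma)$. Therefore $\rho_f=O((\log\sigma/\sigma)^d)$, uniformly in $\mu$.
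\end{Remark}

\end{document}
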